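# The Worst-Case Cost of Transferring Exact Drifts to Matrix-Valued Interpolation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer formula of Chen, Vanden-Eijnden and Xu obtains the drift of any scalar interpolation schedule from one evaluation of the drift of another, for every target. We determine how far this extends to matrix-valued schedules. We allow randomized, adaptive algorithms that have unlimited computation and evaluate the scalar drift exactly. Let $s_1,\dots,s_d$ be the noise-to-signal variances of the new schedule at a given time, and let $\Psi=\min_\sigma\sum_i\min\{\log^2(s_i/\sigma),|\log(s_i/\sigma)|\}$. For $d\ge6$, transfer to small inverse-polynomial mean-square error takes $e^{\Theta(\Psi)}$ evaluations in the worst case over targets, up to factors polynomial in $d$. Thus polynomial cost is possible exactly when $\Psi=O(\log d)$. The lower bound holds for Gaussian mixtures and uses neither estimation error nor complexity assumptions. We also give Fourier-diagonal schedules whose worst-case cost stays exponential in $d$ when the exact drifts of all pixelwise schedules are available.

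## 1. Introduction

### 1.1 Context

A flow-based generative model depends on a schedule that sets how noise is exchanged for signal. Chen, Vanden-Eijnden and Xu [1] choose this schedule by minimizing the averaged squared Lipschitzness of the drift. Their method needs no retraining because of a *transfer formula* [1, Proposition 3.1], which converts the drift of one scalar schedule into that of any other.

They also write down a matrix-valued schedule that gives each scale its own rate [1, Remark 3.10], and leave such schedules for future work. We ask whether these too can be reached from a scalar drift.

The information is there, since the exact scalar drift determines the target. An algorithm may moreover exploit every digit of its answers, for instance by taking high-order differences at nearby points. We show that the number of evaluations must nevertheless be exponential in the anisotropy of the new schedule.

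### 1.2 Basics of matrix-valued interpolants

Let $x\sim\mu$ have a finite second moment, and let $z\sim\mathsf N(0,\mathrm I)$ be independent of $x$. A linear stochastic interpolant [2] is $I_t=\alpha_tz+\beta_tx$, with drift $b_t(\xi)=\mathbb E[\dot I_t\mid I_t=\xi]$. We let $\alpha_t,\beta_t$ be $d\times d$ matrices, invertible for $0<t<1$.

For $S\succ0$ define the denoiser
$$m_S(y)=\mathbb E[x\mid x+S^{1/2}z=y],$$
and write $m_s=m_{s\mathrm I}$. Eliminating $z$ gives
$$b_t(\xi)=\dot\alpha_t\alpha_t^{-1}\xi+(\dot\beta_t-\dot\alpha_t\alpha_t^{-1}\beta_t)\,m_{S_t}(\beta_t^{-1}\xi),\qquad S_t=\beta_t^{-1}\alpha_t\alpha_t^T\beta_t^{-T}.\tag{1.1}$$
We assume that the matrix multiplying $m_{S_t}$ is invertible. This holds for positive diagonal schedules with $\dot\alpha_t\prec0\prec\dot\beta_t$. Evaluating $b_t$ is then equivalent to evaluating $m_{S_t}$.

For a scalar schedule, $S_t=s\mathrm I$ with $s$ running through $(0,\infty)$. This explains the transfer formula. Our question is how many values of the functions $m_s$ are needed to compute $m_S$.

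### 1.3 This work

- In Section 2 we show that no exact finite formula exists unless $S$ is scalar. We then state the main result: for $d\ge6$, the worst-case cost of accurate transfer is $e^{\Theta(\Psi(S))}$, up to polynomial factors.
- In Section 3 we prove the lower bound. For a target on a product of three finite sets, a scalar drift supplies only rank-one measurements of the tensor of weights. Small Gaussian perturbations of these weights hide a heavy atom from such measurements, even at infinite precision.
- In Section 4 we prove the matching upper bound by importance sampling.
- In Section 5 we treat the matrix-valued schedule of [1], and transfer from pixelwise to Fourier-diagonal schedules.

### 1.4 Related work

Identities between scalar schedules also appear in [3, 4]. Matrix-valued and pixelwise schedules are studied in [5, 6, 7].

Computing $m_S$ is a Bayesian linear inverse problem, and the closest hardness results concern posterior sampling. Gupta et al. [8] prove superpolynomial running time assuming one-way functions, and exponential time under a stronger assumption. Their measurements have deficient rank. Bruna and Han [9] derive conditional hardness from Ising models.

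Unconditional query bounds for sampling from $\mu$ itself were initiated by Xun and Price [10]; see also [11]. These bounds are polynomial in $d$. They rely on an oracle that uses its error tolerance to conceal a random codebook, so they do not constrain algorithms with exact answers. To our knowledge, ours is the first unconditional superpolynomial lower bound for anisotropic denoising or posterior sampling from exact scores at all noise levels.

We borrow several ideas. Random codebooks appear in [10], and sorting codewords by the blocks they share is standard for multiple-access channels [12]. Masking a spike with Gaussian noise comes from adaptive sparse recovery [13, 14]. Rank-one queries are studied in [15], for other problems and under a conditioning assumption on the queries, which we do not need. The upper bound combines the truncation argument of [16] with a Girsanov estimate as in [17].

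## 2. Transfer from an Exact Scalar Drift

Throughout, $c,C>0$ are universal constants that may change from line to line. We write $\|v\|_S^2=v^TS^{-1}v$, $\varphi_S$ for the density of $\mathsf N(0,S)$, and $p_S=\mu*\varphi_S$. Tweedie's formula reads $m_S(y)=y+S\nabla\log p_S(y)$.

### 2.1 Transfer algorithms

**Definition 2.1.** A *transfer algorithm* for $S$ with $N$ queries receives $y\in\mathbb R^d$. It adaptively chooses up to $N$ pairs $(s_k,y_k)$, is told each $m_{s_k}(y_k)$ exactly, and returns $\hat m$. Its choices are arbitrary measurable functions of its input, past answers and a random seed. Its *risk* on $\mu$ is
$$\mathbb E\|\hat m-m_S(y)\|_S^2,\qquad y\sim p_S.$$

By (1.1), the risk is a normalized mean-square drift error under the law of $I_t$. Returning $y$ uses no queries and has risk at most $d$.

**Proposition 2.2.** Let $S$ be nonscalar and fix $y$. No deterministic algorithm with finitely many queries returns $m_S(y)$ exactly for every target with a smooth density.

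*Proof.* Run the algorithm on $\varphi_{\mathrm I}$. Let $\mathcal V$ be the span of $1$ and the functions $\varphi_{s_k}(y_k-x)$ and $x_i\varphi_{s_k}(y_k-x)$ arising from its queries. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. Hence $f(x)=(x-m_S(y))_1\varphi_S(y-x)$ is not in $\mathcal V$.

Choose $h\in C_c^\infty$ orthogonal to $\mathcal V$ with $\int fh\ne0$. For small $\epsilon\neq0$, the density $\varphi_{\mathrm I}+\epsilon h$ gives the same answers and a different value of $m_S(y)$. ∎

### 2.2 The cost of approximate transfer

**Definition 2.3.** Let $\psi(\ell)=\min\{\ell^2,|\ell|\}$. The *anisotropy* of a matrix $S\succ0$ with eigenvalues $s_i$ is
$$\Psi(S)=\min_{\sigma>0}\sum_{i=1}^d\psi\big(\log(s_i/\sigma)\big).$$

The condition number $\kappa$ of $S$ satisfies $\log\kappa\le2\Psi(S)+2$.

**Theorem 2.4.** Let $d\ge6$, $S\succ0$ and $\Psi=\Psi(S)$.

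(a) Suppose $\Psi\ge C\log d$. For every transfer algorithm with at most $e^{c\Psi}$ queries, there is a finite Gaussian mixture on which its risk is at least
$$c\,d\,\min\{1,\Psi/\sqrt d\}^3 .$$

(b) For each $\eta\in(0,1]$, there is a transfer algorithm with at most $(d/\eta)^Ce^{C\Psi}$ queries whose risk is at most $\eta$ on every target.

The bound in (a) is always at least $c/\sqrt d$, which gives the following.

**Corollary 2.5.** Let $N(S,\eta)$ be the least number of queries that achieves risk at most $\eta$ on all targets. For $d\ge6$ and $0<\eta<c/\sqrt d$,
$$c\Psi(S)-C\log d\ \le\ \log\big(1+N(S,\eta)\big)\ \le\ C\Psi(S)+C\log(d/\eta).$$
In particular, for a sequence $(S_d)$, the cost $N(S_d,\eta)$ is polynomially bounded in $d/\eta$ if and only if $\Psi(S_d)=O(\log d)$.

**Remark 2.6.** Suppose a sampler can be coupled to a draw of $x$ given $y$ with mean-square $S$-distance $\epsilon$. Averaging $n$ independent runs gives risk at most $2\epsilon+2d/n$. Hence, when $\Psi\ge C\sqrt d$, posterior sampling with $\epsilon\le cd$ also needs $e^{c\Psi}$ exact score evaluations in the worst case.

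## 3. Lower Bound by Hiding One Atom

We use Bernstein's inequality in the following form. If $X_i$ are independent and centered, with subexponential norms at most $K_i$, then
$$\mathbb P\Big(\Big|\sum X_i\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sum K_i^2},\frac u{\max K_i}\Big\}\Big).$$
We also use that any ball of radius $a\sqrt d$ has standard Gaussian measure at most $(a\sqrt e)^d$.

### 3.1 Separable queries

Fix an orthogonal decomposition $\mathbb R^d=V_1\oplus V_2\oplus V_3$ and write $x=(x_1,x_2,x_3)$. A *separable query* specifies three functions and receives the exact value of
$$\int f_1(x_1)f_2(x_2)f_3(x_3)\,\mu(\mathrm dx).$$
If $D$ is block diagonal, $\varphi_D(y-x)$ factors over the blocks. One value of $m_D$ therefore costs $d+1$ separable queries. This includes $D=s\mathrm I$.

The total correlation of $\mathsf N(0,S)$ across the blocks is
$$T(S)=\frac12\Big(\sum_{b=1}^3\log\det S_{bb}-\log\det S\Big).$$

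**Theorem 3.1.** Suppose that an orthogonal map commuting with $S$ permutes $V_1,V_2,V_3$ cyclically, and that $T(S)\ge C\log(d+\log\kappa)$. Then every randomized adaptive algorithm with $N\le e^{T(S)/60}$ separable queries has risk at least $c\,d\min\{1,T(S)/\sqrt d\}^3$ on some finitely supported target.

### 3.2 A spike in a Gaussian tensor

The next lemma handles infinite precision. Its bound depends only on the spans of the queries, so nearly dependent queries gain nothing.

**Lemma 3.2.** A deterministic algorithm makes a bounded number of adaptive measurements $\langle W,f_1\otimes f_2\otimes f_3\rangle$ of $W\in\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes\mathbb R^{n_3}$. Let $U_b$ be the span of the factors $f_b$ that it uses. Let $h_b(k)$ be the squared norm of the projection of the basis vector $e_k$ onto $U_b$.

Fix $j=(j_1,j_2,j_3)$, and let $G$ have independent standard normal entries. Write $\mathbb P_0$ for the case $W=G$ and $\mathbb P_1$ for $W=G+\theta e_j$. For every event $F$ determined by the answers and every $\delta>0$,
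$$\mathbb P_1(F)\ge\mathbb P_0\Big(F,\ \theta^2\prod_bh_b(j_b)\le\delta^2\Big)-\delta.$$

*Proof.* Apply Gram–Schmidt to the measurement tensors as they are chosen, omitting those in the span of earlier ones. This gives equivalent orthonormal measurements $q_1,q_2,\dots$, each determined by the preceding answers. Given the past, $\langle W,q_k\rangle$ has law $\mathsf N(0,1)$ under $\mathbb P_0$ and $\mathsf N(\theta\langle e_j,q_k\rangle,1)$ under $\mathbb P_1$.

Every $q_k$ lies in $U_1\otimes U_2\otimes U_3$, so
$$\sum_k\langle e_j,q_k\rangle^2\le\prod_bh_b(j_b).$$
Abort just before any measurement that would make $\theta^2\sum_k\langle e_j,q_k\rangle^2$ exceed $\delta^2$. By the chain rule, the two laws of the stopped transcript have relative entropy at most $\delta^2/2$. Apply Pinsker's inequality to the event that the run is not aborted and $F$ occurs. ∎

The proof below places a spike of height about $M$ at one of about $M$ plausible positions, which differ in every block. Each $h_b$ is then typically at most about $N/M$, and the quantity in the lemma is about $M^2(N/M)^3$. This is why we need three blocks.

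### 3.3 Proof of Theorem 3.1

**Step 1: A Gaussian reference.** Put $\rho=d\|S\|$ and $\nu=\mathsf N(0,\rho\mathrm I)$. Let $x^*\sim\nu$ and $y=x^*+S^{1/2}z$, and let $p^0$ be the density of $y$. Given $y$, the vector $x^*$ is Gaussian with covariance
$$\Sigma=(S^{-1}+\rho^{-1}\mathrm I)^{-1},\qquad \Sigma\preceq S\preceq(1+1/d)\Sigma.$$
Thus $T:=T(\Sigma)\ge T(S)-\frac12$. We take the constant in the hypothesis as large as the estimates below require.

Let $L(x)=\varphi_S(y-x)/p^0(y)$ be the posterior density relative to $\nu$. For $J\subseteq\{1,2,3\}$ define
$$\iota_J=\log\int L(x^*_J,x'_{J^c})\,\nu(\mathrm dx'),\qquad t_J=\iota_J-\sum_{b\in J}\iota_b,\qquad T_J=\mathbb E\,t_J.$$
So $e^{\iota_J}$ is the ratio of the posterior to the prior density of $x_J^*$, and $T_J$ is the total correlation of the blocks in $J$ under $\mathsf N(0,\Sigma)$. The three pair values agree by symmetry. The chain rule for mutual information gives $T\ge T_{\{1,2\}}+T_{\{2,3\}}$, so $T_J\le T/2$ for every pair.

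Let $\omega_k\in(0,3]$ be the eigenvalues of $\Sigma_{JJ}$ after its diagonal blocks are normalized to the identity. They satisfy $\sum(\omega_k-1)=0$. With independent standard normals $g_k$,
$$t_J-T_J=\tfrac12\sum_k(\omega_k-1)(g_k^2-1),\qquad T_J=\tfrac12\sum_k(\omega_k-1-\log\omega_k)\ge\tfrac1{12}\sum_k(\omega_k-1)^2.$$
Bernstein's inequality gives
$$\mathbb P(|t_J-T_J|>T/100)\le2e^{-cT}.\tag{3.1}$$

Each $\iota_b-\mathbb E\iota_b$ is half the difference of two $\chi^2_{d/3}$ variables, so its variance is at most $2d/3$. Also $0\le\mathbb E\iota_b\le\frac d6\log(1+d\kappa)$ and $\mathbb Ee^{-\iota_b}=1$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ all three satisfy $\iota_b\ge-3$ and $|\iota_b-\mathbb E\iota_b|\le3\sqrt d$.

Cover these three ranges by intervals of length $T/50$. By pigeonhole, there are numbers $a_b$ in the ranges such that
$$\mathbb P\big(|\iota_b-a_b|\le T/100\text{ for all }b\big)\ge2p,\qquad p:=\tfrac14\big(1+300\sqrt d/T\big)^{-3}.$$
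Note that $p\ge d^{-3/2}/32$. Intersect this event with the events $|t_J-T_J|\le T/100$. By (3.1), the resulting event $\mathcal E$ has probability at least $p$.

Set $n_b=\lceil e^{a_b+T/2}\rceil$, $n_J=\prod_{b\in J}n_b$ and $n=n_1n_2n_3$. We have $|J|T/2-T_J\ge T/2$ for all nonempty $J$, with equality for $J=\{1,2,3\}$. Therefore, on $\mathcal E$,
$$e^{\iota_J}/n_J\le e^{-0.46T}\quad(J\ne\emptyset),\qquad L(x^*)/n\ge e^{-0.55T}.\tag{3.2}$$

Finally, set
$$\delta=p/100,\qquad\epsilon=e^{-0.01T}\le\delta,\qquad M=e^{0.57T},\qquad r=c_1\sqrt d.$$
Here $c_1$ is a universal constant such that $(2c_1\sqrt e)^d\le\delta^3$. It exists because $\delta\ge d^{-3/2}/3200$.

**Step 2: The random target.** In each $V_b$, draw $n_b$ independent points from the marginal of $\nu$. Their Cartesian product is a codebook of $n$ atoms $u_j$, indexed by $j=(j_1,j_2,j_3)$. Give them weights
$$w_j=1+\epsilon G_j+MB_j,$$
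where $G_j\sim\mathsf N(0,1)$ and $B_j\sim\mathrm{Bernoulli}(1/M)$ are all independent. Call the weights *valid* if $|\epsilon G_j|\le1$ for all $j$ and their sum is at most $4n$. Valid weights define a target proportional to $\sum_jw_j\delta_{u_j}$, in which $u_j$ has mass at least $MB_j/(4n)$.

In the *planted experiment*, draw an independent uniform index $j^*$ and use the weights $w+Me_{j^*}$. Put $x^*=u_{j^*}$ and run the algorithm on $y=x^*+S^{1/2}z$. The pair $(x^*,y)$ has the law in Step 1, and the other drawn points are independent of it.

For $f\ge0$ we have $\mathbb E[MB_jf(B)]\ge\mathbb E[\mathbf 1_{B_j=0}f(B+e_j)]$. Averaging the risk over valid targets therefore gives
$$\sup_\mu\text{risk}\ \ge\ \tfrac14\,\mathbb E_{\rm planted}\big[\mathbf 1\{\text{valid},\,B_{j^*}=0\}\,\|\hat m-m_S(y)\|_S^2\big].\tag{3.3}$$
The supremum is over finitely supported targets. On the right, validity and $m_S$ refer to the planted weights.

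**Step 3: The planted atom dominates the denoiser but has many possible positions.** Given the codebook and $y$, the law of $j^*$ is $\pi_j=L(u_j)/Z$, where $Z=\sum_jL(u_j)$. Say that $j$ has *type* $J$ if it agrees with $j^*$ exactly on the blocks in $J$. There are at most $n/n_J$ such indices, and each has $\mathbb E[L(u_j)\mid j^*,x^*,y]=e^{\iota_J}$.

Let $\mathcal G$ be the event that $\mathcal E$ and all of the following hold:

1. $Z\ge\delta n$.
2. For each $J\ne\emptyset$, $\ \sum_{\text{type }J}L(u_j)\le\delta^{-1}ne^{\iota_J}/n_J$.
3. For each $J\ne\{1,2,3\}$, $\ \sum_{\text{type }J}(2+MB_j)L(u_j)\|u_j-x^*\|_\Sigma\le6\sqrt d\,\delta^{-1}ne^{\iota_J}/n_J$.
4. $\sum_{\text{type }\emptyset}L(u_j)\mathbf 1\{\|u_j-x^*\|_\Sigma\le2r\}\le\delta^2n$.
5. $B_{j^*}=0$ and $M\sum_jB_j\le3n/2$.

Each of these 17 conditions fails with probability at most $\delta$:

- For (1), the density of $y$ given the codebook is $Zp^0/n$.
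- Condition (2) is Markov's inequality.
- For (3), tilting the law of $u_j$ by $L(u_j)e^{-\iota_J}$ gives the Gaussian posterior conditioned to agree with $x^*$ on $J$. Such a draw and $x^*$ both have the posterior as their marginal law given $y$. Their expected $\Sigma$-distance is thus at most $2\sqrt d$. Now use $\mathbb E(2+MB_j)=3$ and Markov's inequality.
- The sum in (4) has mean at most $\delta^3n$, by the choice of $r$.
- Condition (5) fails with probability at most $1/M+4M/n$, and $n\ge e^{3T/2-9}$.

Hence $\mathbb P(\mathcal G)\ge p-17\delta$.

If $\mathcal G$ holds and the planted weights are valid, then (3) and (3.2) give
$$\|m_S(y)-x^*\|_\Sigma\le\frac{42\sqrt d\,\delta^{-1}n}{ML(x^*)}\le42\sqrt d\,e^{-0.01T}\le r/2.\tag{3.4}$$

Let $\pi^b$ be the $b$-th marginal of $\pi$. Call an index $j$ *light* if
$$\pi^b(j_b)\le e^{-0.43T}\ \text{ for all }b,\qquad \pi\{k:\|u_k-u_j\|_\Sigma\le2r\}\le2\delta.$$
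The set of light indices depends only on the codebook and $y$. On $\mathcal G$, conditions (1), (2) and (3.2) bound the total $\pi$-mass of the nonempty types by $7\delta^{-2}e^{-0.46T}\le e^{-0.43T}\le\delta$. Together with (4), this shows that $j^*$ is light on $\mathcal G$.

**Step 4: The algorithm misses the atom.** Each answer is a rank-one measurement of the weight tensor divided by the total weight, which is one more rank-one measurement. Given $B$ and the codebook, the algorithm thus makes $N+1\le e^{0.02T}$ rank-one measurements of $G+\theta e_{j^*}$, where $\theta=M/\epsilon=e^{0.58T}$. Extend the algorithm arbitrarily to answer sequences that no target produces.

Consider the *null run*, which has the same input $y$ but uses the weights $w$ without the planted spike. Given the codebook and $y$, this run is independent of $j^*$. Two bounds follow.

First, all light atoms within $\Sigma$-distance $r$ of the output lie within $2r$ of any one of them. Hence
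$$\mathbb P_{\rm null}\big(j^*\text{ light},\ \|\hat m-x^*\|_\Sigma\le r\big)\le2\delta.$$

Second, $\sum_kh_b(k)=\dim U_b\le N+1$, so $\mathbb E_{\rm null}[h_b(j_b^*)\mathbf 1\{j^*\text{ light}\}]\le e^{-0.41T}$. Hence, for each $b$,
$$\mathbb P_{\rm null}\big(j^*\text{ light},\ h_b(j_b^*)>e^{-0.40T}\big)\le\delta.$$

With probability at least $p-22\delta$, therefore, $\mathcal G$ holds, the null output is farther than $r$ from $x^*$, and
$$\theta^2\prod_bh_b(j_b^*)\le e^{1.16T-1.20T}\le\delta^2.$$

Apply Lemma 3.2 conditionally on the codebook, $j^*$, $y$, $B$ and the algorithm's seed. These determine $\mathcal G$ and are independent of $G$. We obtain
$$\mathbb P_{\rm planted}\big(\mathcal G,\ \|\hat m-x^*\|_\Sigma>r\big)\ge p-23\delta.$$

Since $\log n\le C(T+d\log(d\kappa))$, the hypothesis on $T$ gives
$$\mathbb P\big(\max_j|\epsilon G_j|>1\big)\le2n\exp(-e^{0.02T}/2)\le\delta.$$
Outside this event, $\mathcal G$ implies validity, since the total weight is at most $2n+3n/2+M\le4n$.

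By (3.4) and $S\preceq2\Sigma$, the integrand in (3.3) is at least $r^2/8$ with probability at least $p-24\delta\ge p/2$. So the supremum in (3.3) is at least $pr^2/64$. As $p\ge c\min\{1,T(S)/\sqrt d\}^3$, the theorem follows. ∎

### 3.4 From three blocks to a general schedule

*Proof of Theorem 2.4(a).* We find a subspace on which Theorem 3.1 applies. Order the eigenvalues of $S$, and set $\sigma=s_{\lfloor d/2\rfloor}$, $\ell_i=\log(s_i/\sigma)$ and $k=\lfloor d/6\rfloor$. Select the $k$ eigenvectors with the largest $\psi(\ell_i)$.

At least $2k$ eigenvectors remain in each half of the spectrum. Form $2k$ disjoint pairs, each with one member from each half. In the plane of each pair, choose a unit vector $v$ with $v^TS^{-1}v=1/\sigma$.

Let $V$ be the span of these $2k$ vectors and the $k$ selected eigenvectors. Write the compression of $S^{-1}$ to $V$ as $\tilde S^{-1}$. Then $\tilde S$ has the $k$ selected eigenvalues and $2k$ eigenvalues equal to $\sigma$.

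Let $P$ be the projection onto $V$ that is orthogonal for $\|\cdot\|_S$. If $\mu$ is supported on $V$, then $Py$ is $x$ plus $\mathsf N(0,\tilde S)$ noise. The residual $y-Py$ is an independent Gaussian vector with known law. Moreover, $m_S(y)=m_{\tilde S}(Py)$, and applying $P$ to an output cannot increase its error. An isotropic query depends only on the Euclidean projection of its argument onto $V$. So a transfer algorithm for $S$ yields one for $\tilde S$, with the same number of queries and no larger risk.

Group each selected eigenvector with two of the vectors $v$. In their span, choose orthonormal coordinates in which the eigenvector is $(1,1,1)/\sqrt3$. Let $V_b$ be spanned by the $b$-th coordinate vectors of all groups. Then $\tilde S$ commutes with the cyclic shift of the blocks, and
$$T(\tilde S)=\sum_{i\text{ selected}}g(\ell_i),\qquad g(\ell)=\frac32\log\frac{e^\ell+2}3-\frac\ell2.$$
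Since $g(0)=g'(0)=0$ and $g''>0$, we have $g\ge c\psi$. As $k/d\ge1/11$, it follows that $T(\tilde S)\ge c\Psi$.

The logarithm of the condition number of $\tilde S$ is at most $2\Psi+2$, and each isotropic query costs $3k+1$ separable ones. For $\Psi\ge C\log d$, Theorem 3.1 now proves (a) with a finitely supported target.

To obtain a Gaussian mixture, put $\lambda=s_{\min}/d$. Since $\psi$ is 2-Lipschitz, $\Psi(S+\lambda\mathrm I)\ge\Psi-2$. By Tweedie's formula, the denoisers $m^\lambda$ of $\mu*\varphi_\lambda$ satisfy
$$m^\lambda_D(y)-y=D(D+\lambda\mathrm I)^{-1}\big(m_{D+\lambda\mathrm I}(y)-y\big)\qquad(D\succ0).$$
An algorithm for $S$ on $\mu*\varphi_\lambda$ thus gives one for $S+\lambda\mathrm I$ on $\mu$, with at most twice the risk. Apply the bound just proved to $S+\lambda\mathrm I$. ∎

## 4. Upper Bound by Importance Sampling

We prove Theorem 2.4(b) by running the scalar reverse diffusion from a point near $y$ and reweighting its paths.

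### 4.1 The proposal

Diagonalize $S$. Let $\sigma\in[s_{\min},s_{\max}]$ attain $\Psi$, and set $\ell_i=\log(s_i/\sigma)$ and $F=\{i:|\ell_i|>1\}$. Put
$$\tau=s_{\min}/2,\qquad a_i=s_i-\tau,\qquad a=\sigma-\tau,$$
so that $|\log(a_i/a)|\le2|\ell_i|$.

We may generate $y$ by drawing $X\sim p_\tau$ and adding independent $\mathsf N(0,a_i)$ noises. With $v=S^{-1/2}(X-y)$, Tweedie's formula gives
$$m_S(y)=y+S(S-\tau\mathrm I)^{-1}S^{1/2}\,\mathbb E[v\mid y].\tag{4.1}$$
Since $\|S(S-\tau\mathrm I)^{-1}\|\le2$, it suffices to estimate $\mathbb E[v\mid y]$ with mean-square error $\eta/4$.

Take precisions $1/\sigma=\gamma_0<\dots<\gamma_K=1/\tau$ with constant spacing $h$. We define two laws for $y$ and a path $(Y_0,\dots,Y_K)$. Under both, $y\sim p_S$ and $Y_{0,i}=y_i$ for $i\notin F$, and we write $X=Y_K$.

*The law $P$.* Start from $(X,y)$ as above. For $i\in F$, draw $Y_{0,i}\sim\mathsf N(X_i,a)$ independently. Join $Y_0$ to $X$ by a Brownian bridge, observed at the noise levels $1/\gamma_k$.

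*The proposal $Q$.* For $i\in F$, draw $Y_{0,i}\sim\mathsf N(y_i,a_i+a)$, and let $q$ be the joint density of these draws. Then, with independent $z_k\sim\mathsf N(0,\mathrm I)$, set
$$\gamma_{k+1}Y_{k+1}=\gamma_kY_k+h\,m_{1/\gamma_k}(Y_k)+\sqrt h\,z_k.\tag{4.2}$$

A draw from $Q$ costs $K$ queries. The weight $W=\mathrm dP/\mathrm dQ$ equals $p_\tau(X)/p_S(y)$ times a ratio of Gaussian densities known from the run.

### 4.2 The size of the weights

**Lemma 4.1.** For $\delta\in(0,\frac12)$ there are $K,M'\le(e^\Psi/\delta)^C$, independent of $\mu$, such that $P(W>M')\le6\delta$.

*Proof.* Let $P^\circ$ be the law of the path $Y_k=x+B_{1/\gamma_k}$, where $B$ is a Brownian motion. Let $R$ be its density given $Y_0$, and let $\hat R$ be the corresponding density for (4.2). Then $R$ equals $p_\tau(X)\varphi_a(Y_0-X)/p_\sigma(Y_0)$ times the bridge density. Hence $W=(R/\hat R)\Lambda_1\Lambda_2U$, where
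$$\Lambda_1=\prod_{i\notin F}\frac{\varphi_{a_i}(y_i-X_i)}{\varphi_a(y_i-X_i)},\qquad\Lambda_2=\frac1{q^2}\prod_{i\in F}\varphi_{a_i}(y_i-X_i)\,\varphi_a(Y_{0,i}-X_i),$$
$$U=\frac{p_\sigma(Y_0)\,q}{p_S(y)\prod_{i\in F}\varphi_a(Y_{0,i}-X_i)}.$$

Integrating over $X$, then $y_F$, then $Y_0$ gives $\mathbb E_PU=1$. So $P(U>1/\delta)\le\delta$.

Under $P$, both $\log\Lambda_1$ and $\log\Lambda_2$ are sums of independent quadratic polynomials in Gaussian variables. A term with $i\notin F$ has mean $O(\ell_i^2)$ and, after centering, subexponential norm $O(|\ell_i|)$. A term with $i\in F$ has mean $\frac12\log\frac{(a_i+a)^2}{a_ia}=O(|\ell_i|)$ and centered norm $O(1)$. By Bernstein's inequality, each of $\Lambda_1,\Lambda_2$ exceeds $M:=(e^\Psi/\delta)^C$ with probability at most $\delta$.

It remains to bound $R/\hat R$. In its own filtration, the process $\xi_\gamma=\gamma(x+B_{1/\gamma})$ has unit diffusion and drift $m_{1/\gamma}(\xi_\gamma/\gamma)$. This drift is a martingale whose total variance after time $\gamma_0$ is at most $d\sigma$. The scheme (4.2) freezes it on each step. Girsanov's theorem and orthogonality of martingale increments give
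$$\mathbb E_{P^\circ}\log(R/\hat R)\le hd\sigma/2\le d\kappa/K.$$

We remove the dimension factor from this estimate by working with $\delta\le1/d$; see the note after the proof. Take $K=\lceil d\kappa M^2/\delta^2\rceil$. Pinsker's inequality gives $P^\circ(R/\hat R>2)\le2\delta/M$. The law of the path under $P$ has density $\Lambda_1$ relative to $P^\circ$, so $P(R/\hat R>2)\le3\delta$. Set $M'=2M^2/\delta$. ∎

*Note.* The stated bound on $K$ requires $\delta\le1/d$; for larger $\delta$ it carries an extra factor $d$. We use the lemma only with $\delta\le1/d$.

### 4.3 The estimator

Draw $n=\lceil M'/\delta^2\rceil$ paths from $Q$ given $y$. Put $r^2=2d+4\log(1/\delta)$, and *retain* a path if
$$|v|\le r\quad\text{and}\quad|m_\tau(X)-X|\le r\sqrt\tau.$$
Since $\mathbb Ee^{|z|^2/4}=2^{d/2}$, Jensen's and Markov's inequalities show that a path from $P$ is retained with probability at least $1-2\delta$.

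We need the ratios of $p_\tau$ between retained endpoints $X$ and $X'$. The function $\tau\log p_\tau+|\cdot|^2/2$ is convex with gradient $m_\tau$. Along the segment from $X$ to $X'$, parametrized by $[0,1]$, its derivative is monotone, with total increase
$$\langle m_\tau(X')-m_\tau(X),X'-X\rangle\le8r^2s_{\max}.$$
A Riemann sum with $\lceil16r^2\kappa/\delta\rceil$ nodes therefore gives $\log(p_\tau(X')/p_\tau(X))$ to within $\delta$. Comparing with one retained endpoint, we obtain all retained weights up to a common factor and individual factors $e^{\pm\delta}$.

Let $\hat v$ be the resulting weighted average of $v$ over the retained paths. Let $\hat v_0$ be the same average with exact weights. Set both to $0$ if no path is retained. Then $|\hat v-\hat v_0|\le Cr\delta$.

For any vector-valued $f$ with $|f|\le1$, splitting according to whether $W\le M'$ gives
$$\mathbb E\Big|\frac1n\sum_{j=1}^nW_jf_j-\mathbb E_P[f\mid y]\Big|\le\sqrt{M'/n}+2P(W>M')\le13\delta.$$
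Apply this to $f=\mathbf 1_{\rm ret}$ and $f=\mathbf 1_{\rm ret}v/r$. The denominator of $\hat v_0$ is then within $15\delta$ of $1$ in mean. Its numerator is within $13r\delta$ of $A=\mathbb E_P[\mathbf 1_{\rm ret}v\mid y]$ in mean.

Since $|\hat v_0|,|A|\le r$, we get $\mathbb E|\hat v_0-A|^2\le Cr^2\delta$. By Cauchy–Schwarz, $\mathbb E|A-\mathbb E[v\mid y]|^2\le Cd\sqrt\delta$. Substituting $\hat v$ in (4.1) thus gives risk at most $Cd\sqrt\delta$.

Choose $\delta=c(\eta/d)^2\le1/d$. As $\kappa\le e^{2\Psi+2}$, the total number of queries is at most $(d/\eta)^Ce^{C\Psi}$. This proves Theorem 2.4(b). ∎

## 5. Examples

**Example 5.1 (Two noise levels).** Let half of the eigenvalues of $S$ equal $1$ and half equal $\kappa$. Then $\Psi\asymp d\,\psi(\log\kappa)$. By Corollary 2.5, transfer has polynomial cost exactly when
$$\kappa=1+O\big(\sqrt{\log d/d}\big).$$
For any fixed $\kappa>1$, even risk $cd$ requires $e^{\Omega(d)}$ evaluations in the worst case.

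**Example 5.2 (The schedule of [1, Remark 3.10]).** This schedule is built from numbers $\lambda_k$, and its matrix $S_t$ has eigenvalues
$$s_k=\frac{\lambda_k^t-\lambda_k}{1-\lambda_k^t},$$
read as a limit when $\lambda_k=1$. Take $\lambda_k=k^{-\gamma}$, and fix $\gamma>0$ and $t\in(0,1)$. Then $s_k=k^{-\gamma t}(1+o(1))$ as $k\to\infty$.

The choice $\sigma=d^{-\gamma t}$ shows that $\Psi=O(d)$. The eigenvalues with $k\in[d/8,d/4]$ and those with $k\in[d/2,d]$ differ by a factor of at least $2^{\gamma t}-o(1)$, so $\Psi=\Omega(d)$. Achieving a small constant risk on all targets therefore takes $e^{\Theta(d)}$ evaluations. The hard targets need not have the covariance for which the schedule was designed.

**Example 5.3 (From pixels to Fourier modes).** Consider a periodic grid of $d=3n$ sites. Suppose that the exact denoiser $m_D$ is available for every positive diagonal $D$, as it would be after ideal training on all pixelwise schedules. Let $S$ have eigenvalue $s_k=(1+|k|)^{-\gamma}$ on Fourier mode $k$, where $\gamma>0$ is fixed and $|k|$ is the distance to $0$ modulo $d$.

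Let $V_b$ consist of the sites congruent to $b$ modulo $3$. Translation by one site commutes with $S$ and permutes the blocks cyclically. Each $S_{bb}$ is circulant, with eigenvalues $(s_k+s_{k+n}+s_{k+2n})/3$. Hence
$$T(S)=\frac32\sum_{k=0}^{n-1}\log\frac{(s_k+s_{k+n}+s_{k+2n})/3}{(s_ks_{k+n}s_{k+2n})^{1/3}}.$$
All terms are nonnegative, and $s_k/s_{k+n}\ge(8/5)^\gamma$ for $k\le n/4$. So $T(S)=\Omega(d)$. By Theorem 3.1, achieving risk $cd$ on all targets still requires $e^{\Omega(d)}$ evaluations.

## 6. Conclusions

A transfer procedure that works for every target at polynomial cost exists precisely for anisotropy $O(\log d)$. Beyond that range the cost is exponential in the anisotropy, even when the scalar drift is exact. Using a strongly anisotropic schedule therefore calls for further training, assumptions on the target, or access to the model beyond its values.

Two questions remain. We have determined the exponent only up to constant factors. Our hard targets also have exponentially many components, so structured classes, such as the invariant measures studied in [1], may admit cheaper transfer.

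## References

1. Y. Chen, E. Vanden-Eijnden, J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629.
2. M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
3. D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.
4. T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
5. P. Liu, Z. M. Li, X. Cheng. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512.
6. T. Pang, Z. Shen, R. Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103.
7. S. Papa et al. AsyncPatch diffusion: spatially-flexible image generation. arXiv:2606.07079.
8. S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
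9. J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
10. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
11. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
12. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 15. Wiley, 2006.
13. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59, 2013.
14. E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.
15. R. Meyer, W. Swartworth, D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. ICML, 2025.
16. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
17. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
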